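\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cA}{\mathfrak{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avr}{\mathsf{AV@R}}

\title{Finiteness of Nested Risk Is Undecidable in\\ Linear-Quadratic Control with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $x_{n+1}=(A+\xi_nC)x_n+Ba_n$ with unconstrained controls and a discounted quadratic cost, evaluated by nested one step risk mappings. U\u{g}urlu's infinite horizon theory for such criteria assumes that some policy has finite cost. Under the expectation, a Riccati inequality tells whether this holds at every initial state. We show that the question is undecidable under every other real valued law invariant coherent risk measure on $L^1$. For each such measure, each discount factor and each nonconstant scalar i.i.d.\ noise of finite variance, Gaussian noise included, there are fixed real matrices $A,C$ of order $3672$ for which no algorithm decides the question from a rational input $B$. When the optimal value is finite, neither this value nor the truncation horizon needed to approximate it has a computable bound. For mean-deviation and Average Value-at-Risk with rational parameters and uniform or coin tossing noise, all data can be taken rational.
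\end{abstract}

\section{Introduction}

An infinite horizon control problem with unbounded costs is meaningful only if some policy has finite cost. For a linear system with multiplicative noise and expected quadratic cost, this question is classical. Finite cost is attainable from every state exactly when a Riccati inequality has a solution (see \cite{DK}).

A risk averse controller replaces the expectation by a coherent risk measure \cite{ADEH}, applied one step at a time. Dynamic programming for this criterion was developed in \cite{R} for bounded costs, and later for costs dominated by a bounding function (see \cite{BG} and its references). U\u{g}urlu \cite{U} treats nonnegative costs with no growth condition. Besides continuity and compactness, he assumes only that a policy of finite cost exists, and he uses the tail of that policy to choose a truncation horizon. His examples are an investment problem with multiplicative Gaussian noise and an LQ regulator. In both, the assumption is checked by trying the zero control. It is natural to ask for a criterion in terms of the data that could replace this assumption, at least for linear dynamics and quadratic cost.

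Sufficient conditions of Lyapunov type are known for nested risk and finitely supported noise \cite{SCMP,SHBP}. The negative results that we know concern the worst case over switching sequences. The stable pairs of matrices do not form a semialgebraic set \cite{K}. Boundedness of all products is undecidable \cite{BT}, even in fixed dimension \cite{BC}, and so is its continuous time analogue \cite{CT}. The degree of a polynomial Lyapunov function has no computable bound \cite{AJ}. A nested risk criterion does not in general reduce to a worst case. The noise may be Gaussian, and the adversary in the dual representation may be able to change its density only slightly. Moreover, a finite total cost requires the discounted state to decay, and boundedness is not enough.

In this paper we show that any departure from risk neutrality makes the assumption undecidable. This holds for every real valued law invariant coherent risk measure on $L^1$ other than the expectation, and for every nonconstant noise of finite variance. It holds in a fixed dimension, and on systems whose risk neutral value is known to be finite. We also show that, within this class of risk measures, only the expectation admits a semialgebraic criterion in all dimensions. To our knowledge, these are the first such results for nested risk criteria that do not reduce to a worst case.

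The proof reads the system as a market and uses the duality between pricing measures and positions of negative risk, an idea from good deal pricing \cite{JK}. The new step is a bet of zero risk which forces the adversary to carry out an exact matrix computation, although the noise may be continuous. The result has three restrictions. The dimension is large, and we have not tried to reduce it. The noise multiplies the state, so the additive noise regulator of \cite{U} is not covered. Finally, the undecidability concerns the exact decision. In our finitely supported examples the critical discount factor can still be approximated, so the last restriction cannot be removed in general.

Section 2 describes the risk measures and the control model. Section 3 states the main theorem. Section 4 proves it and derives a lower bound on the horizon of an $\epsilon$-optimal approximation. Section 5 treats the two risk measures used in the examples of \cite{U}.

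\section{Theoretical Background}

We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\one$ for a vector of ones. Inequalities between vectors are meant entrywise.

\subsection{Coherent Risk Measures}

Throughout, $\rho:L^1\to\bbR$ is a law invariant coherent risk measure on an atomless probability space. Thus $\rho$ is monotone, subadditive and positively homogeneous, and $\rho(Z+s)=\rho(Z)+s$ for constants $s$. By \cite{RS}, it is continuous and
\begin{equation}\label{dual}
\rho(Z)=\max_{m\in\cA}\bbE[mZ],
\end{equation}
where $\cA=\{m\in L^\infty:\bbE[mZ]\le\rho(Z)\text{ for all }Z\}$ is a convex, weak$^*$ compact set of probability densities. We let $L$ be a common upper bound for these densities. The next fact is known as collapse to the mean (see \cite{BKMS}).

\begin{lemma}\label{collapse}
We have $\rho(Z)\ge\bbE[Z]$ for all $Z\in L^1$. If $\rho\ne\bbE$, the inequality is strict for every nonconstant $Z$.
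\end{lemma}

\begin{proof}
Take $m\in\cA$, nonconstant if $\rho\ne\bbE$. Write $m$ as a nondecreasing function of a uniform variable, and let $Z'$ be a nondecreasing function of the same variable with the law of $Z$. Then $\rho(Z)\ge\bbE[mZ']=\bbE[Z]+\operatorname{Cov}(m,Z')$. The covariance of two nondecreasing functions is nonnegative, and it is positive if neither is a.s.\ constant.
\end{proof}

From now on $\rho$ is applied to functions of one noise variable $\xi$. Replacing each $m$ by $\bbE[m\mid\xi]$, we regard $\cA$ as a convex, weak$^*$ compact set of functions of $\xi$. By Lemma \ref{collapse} it contains the constant $1$.

\subsection{The Controlled Markov Chain}

Let $\xi_0,\xi_1,\ldots$ be independent copies of a nonconstant real random variable $\xi$ with $\bbE[\xi^2]<\infty$. The dynamics and the one step cost are
\begin{equation}\label{system}
x_{n+1}=(A+\xi_nC)x_n+Ba_n,\qquad c(x,a)=|x|^2+|a|^2,
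\end{equation}
with $x_n\in\bbR^d$ and $a_n\in\bbR^\ell$. A \emph{policy} $\pi$ is a sequence of square integrable controls $a_n=a_n(\xi_0,\ldots,\xi_{n-1})$. By independence, the states are then square integrable as well. When $x$ and $a$ are understood, we write $x'=(A+\xi C)x+Ba$.

\subsection{Conditional Risk Mappings}

The one step mapping $\rho_n$ applies $\rho$ to the variable $\xi_n$, with $\xi_0,\ldots,\xi_{n-1}$ held fixed. For an integrable function $Z$ of $\xi_0,\ldots,\xi_{N-1}$, we put
\[
\varrho(Z)=\rho_0(\rho_1(\cdots\rho_{N-1}(Z))).
\]
This functional is finite and coherent. Suppose that a measure $\bbQ$ is built by giving each $\xi_n$ a conditional density from $\cA$, chosen measurably in terms of the past. Then \eqref{dual} and backward induction give
\begin{equation}\label{adversary}
\varrho(Z)\ge\bbE^{\bbQ}[Z].
\end{equation}
For a discount factor $0<\gamma<1$, let
\[
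J_N(x_0,\pi)=\varrho\Big(\sum_{n=0}^N\gamma^nc(x_n,a_n)\Big),\qquad J=\lim_{N\to\infty}J_N,
\]
and let $V_N^*=\inf_\pi J_N$ and $V^*=\inf_\pi J$. By translation invariance and homogeneity, $J$ is the criterion $c_0+\gamma\rho_0(c_1+\gamma\rho_1(c_2+\cdots))$ of \cite{U}.

\begin{definition}
The system is \emph{$\rho$-stabilizable} if $V^*(x)<\infty$ for every $x\in\bbR^d$.
\end{definition}

The next lemma is the form that the dynamic programming theorem of \cite{U} takes in our model. It shows that a $\rho$-stabilizable system has a Markov policy of finite cost.

\begin{lemma}\label{bellman}
The set $\{V^*<\infty\}$ is a linear subspace. If the system is $\rho$-stabilizable, then $V^*$ is the square of a norm,
\begin{equation}\label{opt}
V^*(x)=\min_a\big\{c(x,a)+\gamma\rho(V^*(x'))\big\},
\end{equation}
and the minimizer defines an optimal stationary policy.
\end{lemma}

\begin{proof}
The states are linear in $(x_0,\pi)$, so $J$ is jointly convex and $J(sx_0,s\pi)=s^2J(x_0,\pi)$ for real $s\neq0$. Together with $V^*(0)=0$ and $V^*(x)\ge|x|^2$, this gives the assertions on the subspace and the norm.

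Let $U(x)$ be the right side of \eqref{opt}. By strict convexity and coercivity, its minimizer $a^*(x)$ is unique and continuous. Conditioning on $\xi_0$ and using monotone convergence in \eqref{dual} gives $J(x,\pi)\ge U(x)$, so $V^*\ge U$. In particular $|a^*(x)|^2\le V^*(x)$, and the feedback $a^*$ has square integrable controls. Induction on $N$ gives $J_N(x,a^*)\le U(x)$. Hence $V^*=U=J(\cdot,a^*)$.
\end{proof}

\section{Main Problem}

We ask whether the following hypothesis, which is Assumption 3.1 of \cite{U}, can be tested.

\begin{assumption}\label{finite}
Some policy has finite cost from the initial state, that is, $V^*(x_0)<\infty$.
\end{assumption}

For comparison, the system is $\bbE$-stabilizable if and only if there are matrices $P\succeq0$ and $F$ with
\begin{equation}\label{riccati}
P\succeq I+F^\top F+\gamma\,\bbE\big[(A+BF+\xi C)^\top P(A+BF+\xi C)\big].
\end{equation}
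Indeed, \eqref{riccati} bounds the expected cost of the feedback $F$ by $x^\top Px$. Conversely, the finite horizon values are increasing quadratic forms, and if they are bounded their limit solves the Riccati equation. By Tarski's theorem \cite{T}, condition \eqref{riccati} is \emph{semialgebraic} in $(A,B,C)$, that is, a finite Boolean combination of polynomial inequalities. It is decidable when the matrices, $\gamma$, $\bbE[\xi]$ and $\bbE[\xi^2]$ are rational.

\begin{theorem}\label{main}
Let $\rho:L^1\to\bbR$ be a law invariant coherent risk measure with $\rho\ne\bbE$. Let $\xi$ be nonconstant with finite variance, and let $0<\gamma<1$. Put $d=3672$ and $\ell=108$. There are real $d\times d$ matrices $A,C$, a state $x_0$ and a family $\B$ of rational $d\times\ell$ matrices with the following properties.
\begin{itemize}
\item[(a)] For every $B\in\B$ the system \eqref{system} is $\bbE$-stabilizable, and it is $\rho$-stabilizable if and only if Assumption \ref{finite} holds.
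\item[(b)] No algorithm decides, given $B\in\B$, whether Assumption \ref{finite} holds.
\item[(c)] For every computable function $\Gamma$ from rational matrices to positive integers, there is $B\in\B$ with $\Gamma(B)<V^*(x_0)<\infty$.
\item[(d)] The real matrices $B$ for which Assumption \ref{finite} holds do not form a semialgebraic set. Neither do those for which the system is $\rho$-stabilizable.
\end{itemize}
Only $A$ and $C$ depend on $\rho$, $\gamma$ and the law of $\xi$.
\end{theorem}

Part (d) allows arbitrary real coefficients. It therefore excludes every exact criterion that asks for a solution of finitely many polynomial matrix equations or inequalities of fixed size. Together with \eqref{riccati}, it characterizes the expectation.

\begin{corollary}
Fix $\xi$ and $\gamma$ as above. Among the real valued law invariant coherent risk measures on $L^1$, the expectation is the only one for which the $\rho$-stabilizable triples $(A,B,C)$ form a semialgebraic set in all dimensions.
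\end{corollary}

\section{Proof of Main Result}

In this section $\rho\ne\bbE$. We first choose three affine functions of the noise. They are the only way in which $\rho$ and $\xi$ enter the system.

\begin{lemma}\label{constants}
There are affine functions $\zeta,\eta_+,\eta_-$ of $\xi$ and a density $m^*\in\cA$ such that, with $\eta=\max(\eta_+,\eta_-)$:
\begin{itemize}
\item[(a)] $\rho(-\zeta)=0$ and $\bbE[\zeta]>0$, and $\bbE[m\zeta]$ takes every value in $[0,1]$ as $m$ ranges over $\cA$;
\item[(b)] $\rho(\eta)=\bbE[m^*\eta]=1$ and $\bbP(\eta_+=\eta_-)=0$;
\item[(c)] the numbers $q_\pm=\bbE[m^*1_{\{\eta_\pm>\eta_\mp\}}]$ are positive.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{collapse}, $-\rho(-\xi)<\bbE[\xi]<\rho(\xi)$. Put
\[
\zeta=\frac{\xi+\rho(-\xi)}{\rho(\xi)+\rho(-\xi)}.
\]
Then $\rho(\zeta)=1$, $\rho(-\zeta)=0$ and $\bbE[\zeta]>0$. Mixing the two densities that attain $\rho(\zeta)$ and $\rho(-\zeta)$ gives (a).

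Choose $b$ with $\bbP(\xi=b)=0$ and $0<\bbP(\xi>b)<1$, and let $X_\pm=\max(\pm(\xi-b),0)$. The set
\[
D=\{(\bbE[mX_+],\bbE[mX_-]):m\in\cA\}\subset[0,\infty)^2
\]
is compact and convex. The density $m=1$ gives a point with both coordinates positive. Let $m^*$ give a point $(s_+,s_-)$ at which the product of the coordinates is largest. Then $s_\pm>0$, and the first order condition reads $v_+/s_++v_-/s_-\le2$ for all $(v_+,v_-)\in D$.

Put $\eta_\pm=\pm(\xi-b)/(2s_\pm)$. Then $\eta=X_+/(2s_+)+X_-/(2s_-)$, which gives (b). Since $s_\pm>0$, the density $m^*$ has mass on both sides of $b$, which gives (c).
\end{proof}

We next build a system from five real $8\times8$ matrices $G_1,\ldots,G_5$ whose columns sum to one. Their entries may be negative. We add the reset matrix $G_0=e_1\one^\top$. For a word $w=w_1\cdots w_n$ over $\{1,\ldots,5\}$, we write $G_w=G_{w_n}\cdots G_{w_1}$, and we define
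\begin{equation}\label{T}
T=\min\{n:\ G_we_1\text{ has a negative entry for some word $w$ of length }n\},
\end{equation}
with $T=\infty$ if there is no such word. We will show that $V^*(x_0)$ is finite exactly when $T$ is.

\medskip\noindent\textbf{A periodic system.}
The state is $(W,R,u,f)\in\bbR\times\bbR\times\bbR^{16}\times\bbR^{16}$, where $f=(f^+,f^-)$ with $f^\pm\in\bbR^8$. One may think of $W$ as a cash liability, of $R$ as a stake, and of $u$ and $f$ as liabilities in sixteen securities that are settled now and later, respectively.

Time is divided into rounds of $18$ steps. The rounds have types $i=0,1,\ldots,5$ in cyclic order. A round of type $i$ runs as follows. In each step the right sides refer to the old state, and coordinates not mentioned are unchanged.
\begin{itemize}
\item \emph{Trade} (one step). The controller chooses $(t,r,g^+,g^-)\in\bbR\times\bbR\times\bbR^8\times\bbR^8$. With $g=G_i^\top g^++g^-$,
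\[
W\leftarrow W+t-r,\qquad R\leftarrow r,\qquad u\leftarrow f-t\one-(g,g),\qquad f\leftarrow(g^+,g^-).
\]
\item \emph{Settlement} (sixteen steps). In the $j$th step, $W\leftarrow W+\zeta u_j$.
\item \emph{Bet} (one step). Here $f^\pm\leftarrow f^\pm/q_\pm+R\,\eta_\pm\one$, $R\leftarrow0$ and $u\leftarrow0$.
\end{itemize}
The functions $\zeta$ and $\eta_\pm$ are evaluated at the noise of the current step. Between rounds $R$ and $u$ vanish, and we abbreviate the state to $(W,f)$. A round with zero control leaves $(W,0)$ fixed and takes every $(W,f)$ to a state with $f=0$.

\medskip\noindent\textbf{The stationary system.}
The period is $6\cdot18=108$. Let $y$ consist of $108$ blocks in $\bbR^{34}$, indexed modulo $108$, so that $d=3672$. Block $j+1$ of $y_{n+1}$ is obtained by applying step $j$ of the period to block $j$ of $y_n$. Each of the six trade steps gets its own $18$ control coordinates, so that $\ell=108$. Since $\zeta$ and $\eta_\pm$ are affine, this has the form
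\[
y_{n+1}=(\hat A+\xi_n\hat C)y_n+B\hat a_n .
\]
The matrices $\hat A,\hat C$ do not depend on the $G_i$, and $B$ depends on nothing else. For each $j$, the sequence formed by block $j+n$ of $y_n$ is a trajectory of the periodic system with its own controls.

We put $A=\gamma^{-1/2}\hat A$ and $C=\gamma^{-1/2}\hat C$. The substitution $y_n=\gamma^{n/2}x_n$, $\hat a_n=\gamma^{(n+1)/2}a_n$ identifies this system with \eqref{system}, and
\begin{equation}\label{scaled}
\gamma^nc(x_n,a_n)=|y_n|^2+\gamma^{-1}|\hat a_n|^2 .
\end{equation}
The state $x_0$ has $W=1$ in block $0$ and all other coordinates zero.

\begin{lemma}\label{lower}
We have $V^*(x_0)\ge T/2$. In particular, $V^*(x_0)=\infty$ if $T=\infty$.
\end{lemma}

\begin{proof}
Fix a policy and follow the trajectory that starts in block $0$. We define a price vector $p=(p^+,p^-)\in\bbR^{16}$ at the start of each round, and write $z=p^++p^-$. Initially $p=(e_1,0)$. After a round of type $i$, the new price is
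\[
p'=(G_iz,0)\ \text{ if $\eta_+>\eta_-$ in the bet step},\qquad p'=(0,z)\ \text{ otherwise}.
\]
The entries of $p$ always sum to one, so $G_0z=e_1$. After $k$ rounds, therefore, $z=G_we_1$ for a word $w$ over $\{1,\ldots,5\}$ of length at most $k$. Hence $p$ is a probability vector as long as $k<T$.

In the first $T$ rounds, let $\bbQ$ use a density with $\bbE[m\zeta]=p_j$ in the $j$th settlement step, and the density $m^*$ in the bet step. In all other steps let it use the density $1$. Consider one of these rounds, leading from $(W,f)$ to $(W',f')$. Conditionally on the past at its start,
\begin{align*}
\bbE^{\bbQ}[W']&=W+t-r+\langle p,\,f-t\one-(g,g)\rangle
 =W+\langle p,f\rangle-r-\langle z,g\rangle,\\
\bbE^{\bbQ}[\langle p',f'\rangle]&=\langle G_iz,g^+\rangle+\langle z,g^-\rangle+r\,\bbE[m^*\eta]
 =\langle z,g\rangle+r .
\end{align*}
All terms are integrable because the densities are bounded. Adding the two lines shows that $W+\langle p,f\rangle$ has $\bbQ$-mean $1$ after $k$ rounds, for every $k<T$. Since $|p|\le1$, this quantity is at most $\sqrt2\,|y_{18k}|$ in absolute value. Thus $\bbE^{\bbQ}[|y_{18k}|^2]\ge1/2$ for $0\le k<T$. The claim follows from \eqref{adversary} and \eqref{scaled}.
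\end{proof}

For the converse, we show that a negative price lets the controller reach a position of negative risk. A \emph{plan} for the periodic system uses square integrable controls for a deterministic, positive number of rounds, and ends in a state $(Z,0)$. Its \emph{risk} is $\varrho(Z)$. Appending rounds of zero control does not change the risk, so finitely many plans can always be given a common length.

\begin{lemma}\label{dominate}
Suppose that a plan from $(0,f)$ has risk at most $\epsilon$, and that $\tilde f\le f+s\one$. Add $s$ to the control $t$ of its first round, and keep all other controls as functions of the noise. The result is a plan from $(W,\tilde f)$ with risk at most $W+s+\epsilon$.
\end{lemma}

\begin{proof}
In the first round $u$ changes by $\Delta=\tilde f-f-s\one\le0$. After that round only the cash coordinate differs. Hence $Z$ changes by $W+s+\sum_j\Delta_j\zeta_j$, where $\zeta_j$ is the value of $\zeta$ in the $j$th settlement step. Now use subadditivity and $\varrho(\Delta_j\zeta_j)=|\Delta_j|\,\rho(-\zeta)=0$.
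\end{proof}

Call $g\in\bbR^8$ \emph{$i$-acceptable} if, for every $\epsilon>0$, there is a plan of risk at most $\epsilon$ that starts from $(0,(g,g))$ with a round of type $i$. Positive multiples of $i$-acceptable vectors are $i$-acceptable. Applying Lemma \ref{dominate} to the zero plan shows that every $g\le0$ is $i$-acceptable.

\begin{lemma}\label{accept}
Acceptability does not depend on $i$. If $g$ is acceptable, then so are $G_0^\top g,\ldots,G_5^\top g$.
\end{lemma}

\begin{proof}
Let $g^+$ and $g^-$ be $(i+1)$-acceptable, with types counted modulo $6$. We claim that $g=G_i^\top g^++g^-$ is $i$-acceptable. The case $g^+=0$ of this claim gives the first assertion, by going round the cycle of types. The case $g^-=0$ then gives the second.

Put $h^\pm=g^\pm/q_\pm$, and let $M>0$ bound the absolute values of their entries. From $(0,(g,g))$, use the control $(0,r,g^+,g^-)$ with a large stake $r>0$. Then $u=0$, and the round ends with
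\[
W=-r,\qquad f=(h^++r\eta_+\one,\ h^-+r\eta_-\one).
\]
Let $E_\pm=\{r(\eta_\pm-\eta_\mp)\ge2M\}$, and let $E_0$ be the complement of $E_+\cup E_-$. On $E_+$ we have $\eta=\eta_+$ and
\[
h^-+r\eta_-\one\le(r\eta-M)\one\le h^++r\eta\one .
\]
The same argument applies on $E_-$. Therefore
\[
f\le(h^\pm,h^\pm)+r\eta\one\ \text{ on }E_\pm,\qquad f\le(r\eta+M)\one\ \text{ on }E_0 .
\]
On $E_\pm$, continue with a plan of risk at most $\epsilon$ for $h^\pm$. On $E_0$, continue with the zero plan. In each case modify the plan as in Lemma \ref{dominate}. The controls are square integrable because $\eta$ is.

Given the first round, the risk of the continuation is at most $-r+r\eta+M1_{E_0}+\epsilon$. This depends only on the noise of the bet step, so the whole plan has risk at most
\[
r(\rho(\eta)-1)+M\rho(1_{E_0})+\epsilon\le ML\,\bbP(E_0)+\epsilon .
\]
As $r\to\infty$, $\bbP(E_0)$ tends to $\bbP(\eta_+=\eta_-)=0$. This proves the claim.
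\end{proof}

\begin{lemma}\label{upper}
If $T<\infty$, the system is $\rho$-stabilizable. For every value of $T$, it is $\bbE$-stabilizable.
\end{lemma}

\begin{proof}
Let $e_j^\top G_we_1=-\delta<0$. The vector $-e_j$ is acceptable, so by Lemma \ref{accept} so is
\[
G_0^\top G_w^\top(-e_j)=\delta\one .
\]
Apply Lemma \ref{dominate} with $\tilde f=0$, $s=-\delta$ and $\epsilon<\delta$. We obtain a plan from $(0,0)$, starting with type $0$, that ends in $(Z,0)$ with $\varrho(Z)<0$. We may assume that it lasts a whole number of periods.

Multiply its controls by $s>0$ and start from $(1,0)$. By linearity the final state is $(Y,0)$ with $Y=1+sZ$. Since $Z$ is square integrable, for small $s$ we have
\[
\theta:=\varrho(Y^2)\le1+2s\varrho(Z)+s^2\varrho(Z^2)<1 .
\]
Repeat this plan forever, each time multiplying its controls by the value of $W$ at the start of the repetition. Let $S$ be the sum of the costs \eqref{scaled} over the first repetition, and let $K_n$ be the nested cost of the first $n$ repetitions. Then
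\[
K_{n+1}=\varrho(S+Y^2K_n)\le\varrho(S)+\theta K_n .
\]
Hence $V^*(x_0)\le\varrho(S)/(1-\theta)<\infty$.

Next, start from a state supported in a single block. Within two periods, zero control takes $y_n$ to $Z'x_0$, with $Z'$ square integrable. Continuing with $Z'$ times the policy just constructed gives finite cost. Such states span $\bbR^d$, so Lemma \ref{bellman} gives $\rho$-stabilizability.

For the last assertion, start from $(0,0)$. Use the control $(0,0,-e_2,0)$ in a round of type $0$, and zero control in the next round. Since $G_0^\top e_2=0$, this plan ends with $Z=-\zeta/q_+$, and $\bbE[Z]<0$. The preceding two paragraphs now apply with $\bbE$ in place of $\varrho$.
\end{proof}

It remains to choose the matrices $G_i$. An instance of Post's correspondence problem with five pairs consists of pairs $(v_i,v_i')$, $1\le i\le5$, of words over $\{1,2\}$. A \emph{solution} is a nonempty word $w=w_1\cdots w_n$ with $v_{w_1}\cdots v_{w_n}=v'_{w_1}\cdots v'_{w_n}$. Neary \cite{N} proved that no algorithm decides whether such an instance has a solution. The following encoding is a standard one (see \cite{P,BC}).

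\begin{lemma}\label{post}
From an instance one can compute rational $8\times8$ matrices $G_1,\ldots,G_5$, with column sums one, for which $T$ is the length of a shortest solution, or $\infty$ if there is none.
\end{lemma}

\begin{proof}
For a nonempty word $w$, let $\sigma$ and $\tau$ be the two concatenations, read as integers in base $3$. Since the digit $0$ is not used, $w$ is a solution exactly when $\sigma=\tau$. Put
\[
\psi(w)=\big(1,\ \sigma,\ \tau,\ \sigma^2,\ \sigma\tau,\ \tau^2,\ (\sigma-\tau)^2-1\big),
\]
and let $\psi$ of the empty word be $e_1$. Appending a letter changes $\sigma$ and $\tau$ by integer affine maps. Hence $\psi(wi)=H_i\psi(w)$ for integer $7\times7$ matrices $H_i$ with zero last column.

Let $\lambda\ge1$ be the largest $\ell^1$ norm of a column of these matrices. Form $G_i$ from $H_i/\lambda$ by adding a zero column, and then a last row that makes every column sum to one. For $w$ of length $n$, the first seven entries of $G_we_1$ form the vector $\lambda^{-n}\psi(w)$. It has $\ell^1$ norm at most one, so the eighth entry is nonnegative. The first six entries are nonnegative too, and the seventh is negative exactly when $w$ is a solution.
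\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\B$ consist of the matrices $B$ obtained from Lemma \ref{post}. By Lemmas \ref{lower} and \ref{upper}, Assumption \ref{finite} and $\rho$-stabilizability are both equivalent to $T<\infty$, and $\bbE$-stabilizability always holds. This proves (a), and Neary's theorem gives (b).

If (c) failed for some $\Gamma$, Lemma \ref{lower} would give $T\le2\Gamma(B)$ for every solvable instance. A finite search would then decide solvability.

For (d), let all five pairs be $(2,1)$, so that $\sigma-\tau=(3^n-1)/2$ on words of length $n$. In the proof of Lemma \ref{post}, replace the last entry of $\psi$ by $(\sigma-\tau-s)^2-1$, where $s$ is a real parameter. The resulting matrix $B(s)$ is a semialgebraic function of $s$. We have $T<\infty$ exactly when
\[
\big|s-(3^n-1)/2\big|<1\quad\text{for some }n\ge1 .
\]
This set of parameters has infinitely many connected components, so it is not semialgebraic. By Lemmas \ref{lower} and \ref{upper}, it is the preimage under $B(\cdot)$ of each of the two sets in (d).
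\end{proof}

\subsection{The Horizon of an $\epsilon$-Optimal Approximation}

The method of \cite[Section 4.1]{U}, as applied in the examples there, solves the problem up to a horizon $N_0$ and then switches to a known policy of finite cost. The horizon is chosen so that the tail cost of the known policy is small. We show that no computable choice of horizon works, even when this tail is zero.

Add one preliminary stage to our system, as the time dependent model of \cite{U} allows. In this stage the controller picks $s\in[0,1]$ and pays $(1-s)^2$. The system \eqref{system} then starts from $sx_0$. We call this the \emph{extended problem}. Choosing $s=0$ and zero control costs $1$ in the preliminary stage and nothing afterwards.

\begin{theorem}
Under the hypotheses of Theorem \ref{main}, let $\Gamma$ be a computable function as in part (c). There is $B\in\B$ for which the system is $\rho$-stabilizable and the following hold for every $N\le\Gamma(B)$.
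\begin{itemize}
\item[(a)] $V_N^*(x_0)<V^*(x_0)/2$.
\item[(b)] Suppose that $s$ is optimal for the extended problem truncated after stage $N$. Then every policy that starts with $s$ exceeds the optimal infinite horizon cost by more than $1$.
\end{itemize}
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{main}(c), some solvable instance has $T>4(\Gamma(B)+2)^2/\gamma$. Zero control keeps $|y_n|=1$, so $V_N^*(x_0)\le N+1$. Together with Lemma \ref{lower}, this gives (a).

The truncated extended problem minimizes $(1-s)^2+\gamma s^2V_N^*(x_0)$. Its solution is
\[
s=\frac1{1+\gamma V_N^*(x_0)}\ge\frac1{N+2}.
\]
Any policy that starts with this $s$ costs at least $\gamma s^2T/2>2$. The optimal cost is at most $1$.
\end{proof}

\section{Applications}

The construction is explicit when $\xi$ is symmetric and has no atom at $0$. The conclusions of Lemma \ref{constants} then hold with
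\[
\zeta=\frac12+\frac{\xi}{2\rho(\xi)},\qquad \eta_\pm=\pm\frac{\xi}{\rho(|\xi|)},\qquad q_\pm=\frac12 .
\]
For $m^*$, take a maximizing density for $|\xi|$ and average it with its reflection. Thus $\sqrt\gamma A$ is a rational matrix that does not depend on $\rho$ or $\xi$. The only nonzero entries of $\sqrt\gamma\,C$ are $1/(2\rho(\xi))$ and $\pm1/\rho(|\xi|)$.

\subsection{Mean-Deviation and Average Value-at-Risk}

The investment example of \cite{U} uses the mean-deviation measure $\bbE[Z]+\kappa\,\bbE|Z-\bbE[Z]|$, and we take $0<\kappa\le1/2$. The LQ example uses $\avr_\alpha(Z)$, the average of the quantiles of $Z$ over $(\alpha,1)$, and we take $0<\alpha<1$. The two constants are as follows.
\[
\begin{array}{l|cc|cc}
 &\multicolumn{2}{c|}{\text{mean-deviation}}&\multicolumn{2}{c}{\avr_\alpha}\\
\text{law of }\xi&\rho(\xi)&\rho(|\xi|)&\rho(\xi)&\rho(|\xi|)\\ \hline
\text{uniform on }[-1,1]&\kappa/2&1/2+\kappa/4&\alpha&(1+\alpha)/2\\
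\text{uniform on }\{-1,1\}&\kappa&1&\min\{1,\alpha/(1-\alpha)\}&1
\end{array}
\]

\begin{corollary}\label{rational}
Let $\rho$ and $\xi$ be as in the table, with $\kappa$ or $\alpha$ rational, and let $\sqrt\gamma$ be rational. For rational matrices $A,B,C$ with $d=3672$ and $\ell=108$, $\bbE$-stabilizability is decidable and $\rho$-stabilizability is undecidable.
\end{corollary}

For standard Gaussian noise and the same rational parameters, $A$ and $B$ remain rational, and the fixed matrix $C$ involves two computable Gaussian integrals. Note also that every density in the dual set of the mean-deviation measure lies between $1-2\kappa$ and $1+2\kappa$. Undecidability therefore occurs however little the adversary is allowed to change the Gaussian density.

\subsection{The Critical Discount Factor}

For given $A,B,C$, let $\gamma_c$ be the supremum of the discount factors in $(0,1)$ for which the system is $\rho$-stabilizable. It is positive, since zero control has finite cost when the discount factor is small. The next result shows that, for coin tossing noise, Corollary \ref{rational} cannot be strengthened to rule out approximation of $\gamma_c$. The proof uses polyhedral Lyapunov functions, as in \cite{B}, and a limiting argument of Collatz--Wielandt type (compare \cite{GV}). For the worst case criterion, a complete hierarchy of certificates of stabilizability is given in \cite{ADG}.

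\begin{proposition}
Let $\xi$ take finitely many rational values with rational probabilities, and let $\rho$ be mean-deviation or $\avr_\alpha$ with a rational parameter. There is an algorithm which, given rational $A,B,C$ and $\gamma\in(0,1)$, decides $\rho$-stabilizability whenever $\gamma\ne\gamma_c$. Consequently $\gamma_c$ can be computed to any precision.
\end{proposition}

\begin{proof}
For $v(x)=\max_{j\le k}\langle l_j,x\rangle^2$, consider two conditions:
\begin{itemize}
\item[(I)] for every $x$ there is $a$ with $c(x,a)+\gamma\rho(v(x'))\le v(x)$;
\item[(II)] $v\not\equiv0$, and $v(x)\le\gamma\rho(v(x'))$ for all $x$ and $a$.
\end{itemize}
For fixed $k$, the existence of vectors $l_j$ satisfying either condition is a first order sentence over the reals, so it is decidable \cite{T}. The algorithm tests both sentences for $k=1,2,\ldots$ until one is true.

Condition (I) gives $V^*\le v$ by induction. Condition (II) excludes $\rho$-stabilizability. Otherwise, let $\mu>0$ be the maximum of $v/V^*$, attained at $x\ne0$, and let $a$ attain the minimum in \eqref{opt}. Then $v(x)\le\gamma\mu\rho(V^*(x'))<\mu V^*(x)$, a contradiction.

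To prove termination, we use that functions of the form $v$ approximate any squared seminorm within any factor greater than one. First suppose that the system is $\rho$-stabilizable, as it is for $\gamma<\gamma_c$. Let $1/\delta=\max_{|x|=1}V^*(x)$, and choose $v$ with $3V^*\le v\le(3+\delta)V^*$. For the minimizer in \eqref{opt}, the bound $c(x,a)\ge\delta V^*(x)$ gives
\[
c(x,a)+\gamma\rho(v(x'))\le(3+\delta)V^*(x)-2c(x,a)\le(1-\delta/3)\,v(x).
\]
So (I) holds, and it still holds for discount factors up to $\gamma/(1-\delta/3)$.

Now suppose $\gamma>\gamma_c$, and write $V^*_\beta$ for the value with discount factor $\beta$. By the last observation, $s_\beta=\max_{|x|=1}V_\beta^*(x)$ tends to infinity as $\beta\uparrow\gamma_c$. By the Arzel\`a--Ascoli theorem, $V_\beta^*/s_\beta$ converges along a subsequence to a nonzero squared seminorm $\bar v$. Dividing \eqref{opt} by $s_\beta$ gives $\bar v(x)\le\gamma_c\,\rho(\bar v(x'))$ for all $x$ and $a$. Any $v$ with $\bar v\le v\le(\gamma/\gamma_c)\bar v$ then satisfies (II).

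Finally, run the algorithm in parallel at the two trisection points of an interval containing $\gamma_c$. At least one run halts, and its answer shortens the interval by at least a third.
\end{proof}

\end{document}
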